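\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ASN}{\mathrm{ASN}}
\allowdisplaybreaks

\title{\textbf{The Least Number of Applications of Less Effective Treatments and the Least Average Sample Number of an Adaptive SPRT}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One of $K$ treatments has response density $f_0$, the others have density $f_1$, and the better treatment is to be identified with error probability at most $\alpha$. We prove closed-form lower bounds for the expected number of inferior allocations and for the average sample number. They hold for every adaptive procedure and every error level. For continuously observed normal responses, one procedure attains both bounds exactly. In particular, following the leader is optimal in the Posner--Rumsey search problem with a uniform prior, a question left open by Ernst, Rogers and Zhou. In discrete time the same procedure attains both bounds as the log-likelihood ratios become small, uniformly in $\alpha\le1/4$. For arbitrary fixed densities, its expected number of inferior allocations has an explicit bound that needs no moment assumption. For two normal treatments whose means differ by a small $\delta$, the optimal limiting number of inferior allocations is asymptotically $2/\delta^2$. We show that the rule of Kundu, Jha and Bhandari uses $(3+4/\pi)/\delta^2$.
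\end{abstract}

\section{Introduction}

The theory of the Sequential Probability Ratio Test (SPRT) is exact. \citet{Wald} bounded from below the average sample number (ASN) of every test with given error probabilities. The SPRT meets this bound when it does not overshoot its boundaries, and it is optimal even when it does \citep{WW}. If the experimenter also chooses a treatment for each patient, a second cost appears, namely the number $N$ of patients who receive a less effective treatment. Two questions then arise:
\begin{itemize}
\item At a given error probability, how small can $\E(N)$ and the ASN be?
\item Can one procedure make both as small as possible?
\end{itemize}

\citet{KJB} study two treatments whose densities $f_0,f_1$ are known up to their order. For their allocation rule, Method $\mathcal M$, they give a finite bound on $\E(N)$ under fourth-moment conditions, and the approximation
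\begin{equation}\label{eq:N1}
\E(N)\approx N_1^*=\frac12\left(\frac{\sigma_0^2}{I_0^2}+\frac{\sigma_1^2}{I_1^2}\right)
\end{equation}
for a trial of unlimited length. Here $I_0,-I_1$ are the means and $\sigma_0^2,\sigma_1^2$ the variances of $\log(f_0/f_1)$ under $f_0,f_1$. Their efficiency theorem states that the ratio of the ASN to that of the one-sample SPRT tends to one. They give no lower bound on $\E(N)$, and they ask for an extension to more treatments. Approximations of the same kind for composite hypotheses appear in \citet{KJB2}.

Each cost has also been studied separately. Without a terminal decision, \citet{Feldman} showed that $\E(N)$ is minimized by always using the treatment most likely to be the better one. \citet{Rodman} extended this to several treatments, and \citet{Keener} treated two-state problems by ladder variables. \citet{BPR} determine the two-armed normal regret up to a constant factor. For the ASN, \citet{Chernoff} and, in the present model, \citet{CZ} give first-order optimal procedures as $\alpha\to0$. Finer asymptotics are due to \citet{LL}.

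The closest exact work concerns Brownian observations. \citet{PR} and \citet{Zig} computed the mean time that the rule ``follow the leader'' needs to raise one of $K$ posterior probabilities to $1-\alpha$. The former asserted that this rule is optimal, and the latter offered an argument for the uniform prior. \citet{ERZ} showed that the rule is not optimal for some non-uniform priors, and recorded the uniform case as open. We know of no later solution.

This paper answers both questions in the Brownian model, and proves the lower bounds for general densities. For $0<\alpha<1-1/K$, put
\begin{equation}\label{eq:const}
b=\log\frac{(K-1)(1-\alpha)}{\alpha},\qquad
\begin{aligned}
\nu&=K-1-\alpha(K+b),\\
\chi&=(1-2\alpha)b+\frac{K-2}{K-1}(K-1-K\alpha).
\end{aligned}
\end{equation}
Every procedure with error probability at most $\alpha$ satisfies
\[
\E(N)\ge\frac{\nu}{I_1},\qquad \ASN\ge\frac{\chi}{\max(I_0,I_1)}
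\]
(Theorem \ref{th:lower}). In the Brownian model, following the leader gives equality in both (Theorem \ref{th:exact}). In discrete time it nearly does so when single observations carry little information (Theorem \ref{th:weak}). For fixed densities it has an explicitly bounded $\E(N)$, and its ASN exceeds that of the one-sample SPRT by at most a constant, with no moment conditions (Theorem \ref{th:upper}).

The procedure is classical, and so is the value of its mean duration in the Brownian model. The contribution lies in the bounds and the resulting optimality. The main observation is that, in the Brownian model, the ASN is a nonnegative multiple of $\E(N)$ plus the mean of a convex function of the final posterior. The ethical problem therefore solves the efficiency problem.

Section \ref{sec:prelim} sets up the model and the procedure. Section \ref{sec:main} contains the theorems and their proofs. Section \ref{sec:M} makes the comparison with Method $\mathcal M$, and Section \ref{sec:end} concludes. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $x^+=\max(x,0)$.

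\section{Preliminaries}\label{sec:prelim}

Let $f_0,f_1$ be the densities of two distinct, mutually absolutely continuous laws, discrete or continuous. There are $K\ge2$ independent streams of i.i.d.\ responses. Under $H_i$, stream $i$ has the better density $f_0$ and all other streams have density $f_1$. Put
\[
Z=\log\frac{f_0}{f_1},\qquad I_0=\int Zf_0,\qquad I_1=-\int Zf_1,\qquad \bar I=\max(I_0,I_1).
\]
The information numbers lie in $(0,\infty]$.

\subsection{Adaptive Sequential Procedure}

Let $\F_t$ be generated by the first $t$ responses and an independent random seed. A procedure consists of $\F_t$-measurable allocations $A_{t+1}\in\{1,\dots,K\}$, an almost surely finite stopping time $\tau$, and an $\F_\tau$-measurable selection $d$.

Let $\Pp_i$ be the law under $H_i$. Under $\Pp$, the index $\iota$ of the better treatment is uniform on $\{1,\dots,K\}$. Define
\[
N=\#\{1\le t\le\tau:A_t\ne\iota\},\qquad \ASN=\E(\tau).
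\]
Fix $0<\alpha<1-1/K$, and let $\mathcal C(\alpha)$ be the class of procedures with $\Pp(d\ne\iota)\le\alpha$. It contains every procedure whose error probability is at most $\alpha$ under each $H_i$.

Let $S_j(t)$ be the sum of the values of $Z$ observed on treatment $j$ up to time $t$. The posterior probability of $H_j$ is
\[
p_j(t)=\frac{e^{S_j(t)}}{\sum_k e^{S_k(t)}}.
\]
A treatment that maximizes $S_j(t)$ is called a \emph{leader} at time $t$.

\subsection{Method $\mathcal L$}

\begin{enumerate}
\item[(i)] While $\max_jp_j(t)<1-\alpha$, allocate the next patient to a leader, breaking ties uniformly at random.
\item[(ii)] As soon as $\max_jp_j(t)\ge1-\alpha$, stop and select a leader, with ties broken in the same way.
\end{enumerate}
Step (i) is the rule of \citet{Feldman} and \citet{PR}. Step (ii) is the usual multi-hypothesis SPRT \citep[see][]{BV}.

\begin{Remark}
Method $\mathcal L$ treats the labels symmetrically, so its error probability and expected costs are the same under every $H_i$. Optimality under $\Pp$ therefore implies minimax optimality over $H_1,\dots,H_K$.
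\end{Remark}

\subsection{Continuous Observation}\label{sec:BM}

In the Brownian model one observes a process $Y$ with unit variance rate. Its drift is $\delta>0$ while the better treatment is in use, and $0$ otherwise. Thus $I_0=I_1=I:=\delta^2/2$.

We use the weak formulation, which allows randomization and arbitrarily rapid switching. A procedure is carried by a filtered space $(\Omega,(\F_t),\Q)$ with an $(\F_t)$-Brownian motion $Y$, a progressively measurable allocation $A_t\in\{1,\dots,K\}$, and laws $\Pp_i$ such that
\[
\frac{d\Pp_i}{d\Q}\Big|_{\F_t}=e^{S_i(t)},\qquad S_i(t)=\int_0^t\mathbf 1\{A_s=i\}(\delta\,dY_s-I\,ds).
\]
Now $N=\int_0^\tau\mathbf 1\{A_t\ne\iota\}\,dt$, and the other definitions are unchanged. Method $\mathcal L$ means any procedure that uses a leader at almost every time and stops as in (ii). Its existence is verified in Theorem \ref{th:exact}.

\section{Main Result}\label{sec:main}

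\noindent\textit{Notation.} For $x,y>0$ let
\[
v(x,y)=\min(x,y)\left(2+\left|\log\frac xy\right|\right).
\]
Then $v(x,y)=y\,h(x/y)$, where $h(u)=u(2-\log u)$ for $u\le1$ and $h(u)=2+\log u$ for $u\ge1$. The function $h$ is increasing and twice continuously differentiable, with
\begin{equation}\label{eq:h}
h''(u)=-\min(u,1)/u^2 .
\end{equation}
Hence $v$ is symmetric, jointly concave, increasing in each argument, and homogeneous of degree one. Define
\[
I_*=2-\int v(f_0,f_1)=2-\int\min(f_0,f_1)(2+|Z|),\qquad m_3=\max_{k=0,1}\int|Z|^3f_k .
\]
The number $I_*$ is always finite, while $m_3$ may be infinite.

For a positive probability vector $p$ put
\[
V(p)=\sum_{i<j}v(p_i,p_j),\qquad J(p)=\frac1{K-1}\sum_j(Kp_j-1)\log p_j .
\]
Both functions are symmetric, $V$ is concave, and $J$ is convex. Also $0\le V\le K-1$, with $V=K-1$ at the uniform vector. The same formula defines $V$ on all positive vectors.

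Finally, let $q_x=(1-x,\frac x{K-1},\dots,\frac x{K-1})$. Direct substitution gives
\begin{equation}\label{eq:values}
V(q_\alpha)=\alpha(K+b)=K-1-\nu,\qquad
J(q_\alpha)=\kappa:=\Big(1-\frac{K\alpha}{K-1}\Big)b,\qquad
\chi=\kappa+\frac{K-2}{K-1}\,\nu .
\end{equation}
Note that $\nu=\alpha(e^b-1-b)>0$.

\subsection{The two costs in terms of the posterior}

Measuring the progress of an experiment by a concave function of the posterior is an idea of \citet{DeGroot}. The function $V$ is chosen so that its expected decrease is comparable to the probability of an inferior allocation.

\begin{lemma}[Cost of one allocation]\label{lem:step}
For any allocation rule,
\[
V(p(t))-\E[V(p(t+1))\mid\F_t]\le I_1\,\Pp(A_{t+1}\ne\iota\mid\F_t).
\]
If $A_{t+1}$ is a leader, the left side is at least $I_*\,\Pp(A_{t+1}\ne\iota\mid\F_t)$. Moreover,
\begin{equation}\label{eq:Istar}
0<I_*\le I_k\le I_*+m_3/6,\qquad k=0,1 .
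\end{equation}
\end{lemma}

\begin{proof}
Write $p=p(t)$, $a=A_{t+1}$ and $L=f_0/f_1$. The next response has conditional density $f=p_af_0+(1-p_a)f_1$. The new posterior has coordinate $p_af_0/f$ at $a$ and $p_jf_1/f$ at $j\ne a$. By homogeneity, a pair not containing $a$ contributes nothing to the expected change in $V$, and
\[
V(p)-\E[V(p(t+1))\mid\F_t]=\sum_{j\ne a}p_j\,D(p_a/p_j),\qquad D(u):=h(u)-\int h(uL)f_1 .
\]
Since $\int Lf_1=1$, Taylor's formula and \eqref{eq:h} give
\[
D(u)=\int\left[\int_1^L\frac{L-s}{s^2}\min(us,1)\,ds\right]f_1 .
\]
Whether $L>1$ or $L<1$, the inner integral is positive and nondecreasing in $u$. As $u\to\infty$ it tends to $L-1-\log L$. Hence $D(u)\le I_1$ for all $u$, and $D(u)\ge D(1)=I_*>0$ for $u\ge1$. The first two assertions follow, because $\sum_{j\ne a}p_j=\Pp(A_{t+1}\ne\iota\mid\F_t)$.

The inner integrals for $u=\infty$ and $u=1$ agree when $L\ge1$. When $L=e^{-z}<1$, the substitution $s=e^{-y}$ shows that they differ by
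\[
\int_0^z(1-e^{-(z-y)})(1-e^{-y})\,dy\le z^3/6 .
\]
This proves \eqref{eq:Istar} for $k=1$. The case $k=0$ follows because $I_*$ is symmetric in $f_0,f_1$.
\end{proof}

\begin{lemma}[Information identity]\label{lem:info}
If $\bar I<\infty$ and $\ASN<\infty$, then
\[
\E J(p(\tau))=I_0\,\E(\tau-N)+\frac{I_1}{K-1}\,\E(N).
\]
This holds in discrete time and in the Brownian model.
\end{lemma}

\begin{proof}
Let $\Lambda=S_\iota-\frac1{K-1}\sum_{j\ne\iota}S_j$. Given $\iota$ and the past, $\Lambda$ has drift $I_0$ when treatment $\iota$ is used, and drift $I_1/(K-1)$ otherwise. Optional stopping applies because $\E(\tau)<\infty$: in discrete time the increments have bounded conditional absolute mean, and in continuous time the variance rate is bounded. So $\E\Lambda(\tau)$ equals the right side. On the other hand,
\[
\E[\Lambda(\tau)\mid\F_\tau]=\sum_j\frac{Kp_j(\tau)-1}{K-1}\,S_j(\tau).
\]
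The coefficients sum to zero, so $S_j(\tau)$ may be replaced by $\log p_j(\tau)$.
\end{proof}

\begin{lemma}[The best final posterior]\label{lem:final}
In either model, every procedure in $\mathcal C(\alpha)$ satisfies
\[
\E V(p(\tau))\le V(q_\alpha),\qquad \E J(p(\tau))\ge J(q_\alpha).
\]
\end{lemma}

\begin{proof}
Let $F$ be $V$ or $-J$, and let $x=1-\max_jp_j(\tau)$. Then $\E(x)\le\Pp(d\ne\iota)\le\alpha$. Average $p(\tau)$ over the permutations that fix one largest coordinate. Symmetry and concavity give $F(p(\tau))\le F(q_x)$.

The function $y\mapsto F(q_y)$ is concave on $(0,1-1/K]$. It is largest at the right endpoint, where $q_y$ is uniform, so it is nondecreasing. Jensen's inequality now gives $\E F(q_x)\le F(q_{\E(x)})\le F(q_\alpha)$.
\end{proof}

\subsection{Lower bounds for all adaptive procedures}

\begin{theorem}[Closed-form lower bounds]\label{th:lower}
For all $f_0,f_1$, $K$ and $\alpha$ as in Section \ref{sec:prelim}, every procedure in $\mathcal C(\alpha)$ satisfies
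\[
\E(N)\ge\frac{\nu}{I_1},\qquad \ASN\ge\frac{\chi}{\bar I}.
\]
\end{theorem}

\begin{proof}
Each bound is trivial if its denominator is infinite. Sum the first inequality of Lemma \ref{lem:step} over $t<\tau\wedge n$, take expectations, and let $n\to\infty$. Since $V$ is bounded,
\[
I_1\E(N)\ge K-1-\E V(p(\tau))\ge\nu,
\]
by Lemma \ref{lem:final} and \eqref{eq:values}. For the second bound we may assume $\ASN<\infty$. Lemmas \ref{lem:info} and \ref{lem:final} give
\[
\kappa\le\bar I\left(\ASN-\frac{K-2}{K-1}\E(N)\right)\le\bar I\,\ASN-\frac{K-2}{K-1}\,\nu .\qedhere
\]
\end{proof}

\subsection{Exact optimality under continuous observation}

\begin{theorem}[Simultaneous optimality]\label{th:exact}
In the Brownian model, for every $K\ge2$ and $0<\alpha<1-1/K$,
\[
\min_{\mathcal C(\alpha)}\E(N)=\frac{2\nu}{\delta^2},\qquad
\min_{\mathcal C(\alpha)}\ASN=\frac{2\chi}{\delta^2}.
\]
Method $\mathcal L$ exists and attains both minima. Conversely, a procedure in $\mathcal C(\alpha)$ that attains the first minimum, or the second when $K\ge3$, almost surely uses a leader at almost every time before it stops.
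\end{theorem}

\begin{proof}
\emph{Step 1: lower bounds.} Put $L_j=e^{S_j}$. Under $\Q$ we have $dL_j=\delta\mathbf 1\{A_t=j\}L_j\,dY$. By \eqref{eq:h}, $x^2\partial_x^2v(x,y)=-\min(x,y)$. It\^o's formula therefore shows that
\[
V(L(t))+I\int_0^t\sum_{j\ne A_s}\min\{L_{A_s}(s),L_j(s)\}\,ds
\]
is a local martingale under $\Q$. It is a true martingale: monotonicity and homogeneity give
\[
0\le L_a\,\partial_aV(L)\le V(L)\le(K-1)\sum_jL_j,
\]
and $\E_\Q L_j(t)^2\le e^{\delta^2t}$.

The density of $\Pp$ relative to $\Q$ on $\F_t$ is $K^{-1}\sum_jL_j(t)$. Stop at $\tau\wedge n$, change the measure using homogeneity, and let $n\to\infty$. This gives
\[
K-1-\E V(p(\tau))=I\,\E\int_0^\tau\sum_{j\ne A_t}\min\{p_{A_t}(t),p_j(t)\}\,dt .
\]
Since $\E(N)=\E\int_0^\tau\sum_{j\ne A_t}p_j(t)\,dt$, we obtain
\begin{equation}\label{eq:BN}
I\,\E(N)=K-1-\E V(p(\tau))+I\,\E\int_0^\tau\sum_j\big(p_j(t)-p_{A_t}(t)\big)^+dt .
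\end{equation}
When $\E(\tau)<\infty$, Lemma \ref{lem:info} reads
\begin{equation}\label{eq:BT}
I\,\E(\tau)=\E J(p(\tau))+\frac{K-2}{K-1}\,I\,\E(N).
\end{equation}
Lemma \ref{lem:final} and \eqref{eq:values} now give $I\,\E(N)\ge\nu$ and $I\,\E(\tau)\ge\chi$. Equality in the first, or in the second when $K\ge3$, forces the integral in \eqref{eq:BN} to vanish. This proves the converse assertion.

\emph{Step 2: under Method $\mathcal L$, the $K-1$ smallest coordinates of $S(t)$ are always equal.} Fix $i\ne j$. Let $U=S_i-S_j$, with local time $\ell^U$ at zero. Tanaka's formula gives
\[
d\min(S_i,S_j)=\mathbf 1\{U\le0\}\,dS_i+\mathbf 1\{U>0\}\,dS_j-\tfrac12\,d\ell^U .
\]
The sets of times $\{U<0,A=i\}$ and $\{U>0,A=j\}$ have Lebesgue measure zero, because a leader is used. So does $\{U=0,A=i\}$, since the occupation time formula gives $\int\mathbf 1\{U=0\}\,d\langle U\rangle=0$. Both stochastic integrals therefore vanish, and $\min(S_i,S_j)$ is nonincreasing.

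Now fix $t$ and $k$, and let $s$ be the last time in $[0,t]$ at which $k$ is a leader. It exists because the paths are continuous and every treatment is a leader at time $0$. Treatment $k$ receives no time in $(s,t]$, so $S_k$ is constant on $[s,t]$. Hence, for all $i\ne j$,
\[
S_k(t)=S_k(s)\ge\min\{S_i(s),S_j(s)\}\ge\min\{S_i(t),S_j(t)\}.
\]
Every coordinate is thus at least the second largest one, as claimed.

\emph{Step 3: attainment.} By Step 2 and continuity, $p(\tau\wedge n)$ is a permutation of $q_x$ for some $x\in[\alpha,1-1/K]$. So $J(p(\tau\wedge n))\le\kappa$. Apply \eqref{eq:BN} and \eqref{eq:BT} to $\tau\wedge n$. The integral in \eqref{eq:BN} is zero, and we get $I\,\E(\tau\wedge n)\le\kappa+K-2$. Hence $\E(\tau)<\infty$, and $p(\tau)$ is a permutation of $q_\alpha$. The error probability is exactly $\alpha$, and \eqref{eq:BN} and \eqref{eq:BT} become $I\,\E(N)=\nu$ and $I\,\E(\tau)=\chi$.

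\emph{Step 4: existence.} On canonical path space, take Walsh's Brownian motion on $K$ equally likely rays, started at the origin \citep{BPY}. Let $R_t$ be its distance from the origin and $A_t$ its ray, with $A_t=1$ when $R_t=0$. In its filtration there are a Brownian motion $B$ and a continuous nondecreasing process $\ell$ such that
\[
R_t\mathbf 1\{A_t=j\}=\int_0^t\mathbf 1\{A_s=j\}\,dB_s+\ell_t/K,\qquad j=1,\dots,K .
\]
Girsanov's theorem supplies a law $\Q$ under which $Y_t=B_t+\delta t/2$ is a Brownian motion, and then the laws $\Pp_i$. We have $S_j(t)=\delta(R_t\mathbf 1\{A_t=j\}-\ell_t/K)$, so $A_t$ is always a leader.
\end{proof}

\begin{corollary}[The Posner--Rumsey problem]
Start from the uniform prior, and let $T$ be the first time at which some posterior probability reaches $1-\alpha$. Among all allocation rules, following the leader minimizes $\E(T)$.
\end{corollary}

\begin{proof}
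Any rule with $\E(T)<\infty$, stopped at $T$ with a leader selected, belongs to $\mathcal C(\alpha)$.
\end{proof}

\begin{Remark}
The equal starting values are used in Step 2. From a general prior the leader rule need not end at a permutation of $q_\alpha$, so there is no conflict with the counterexamples of \citet{ERZ}.
\end{Remark}

\subsection{Upper bounds and efficiency in discrete time}

Let $g(x)$ be the expected number of observations from $f_0$ needed for the partial sums of $Z$ to reach $[x,\infty)$. It is finite because $I_0>0$. For $\alpha<1/2$, let $\ASN_W$ be the expected sample size under $f_0$ of the one-sample SPRT with boundaries $\pm a$, where $a=\log\{(1-\alpha)/\alpha\}$. This is the benchmark used by \citet{KJB}.

\begin{theorem}[Bounds without moment assumptions]\label{th:upper}
For all $f_0,f_1$ as in Section \ref{sec:prelim}, Method $\mathcal L$ belongs to $\mathcal C(\alpha)$ and has the following properties.
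\begin{enumerate}
\item[(a)] $\E(N)\le(K-1)/I_*$. If the allocation is never stopped, the total number $N_\infty$ of inferior allocations satisfies
\[
\frac{K-1}{I_1}\le\E(N_\infty)\le\frac{K-1}{I_*}.
\]
\item[(b)] $\E(N)$ exceeds its infimum over $\mathcal C(\alpha)$ by at most $\alpha(K+b)/I_*$.
\item[(c)] For every $\alpha<1/2$,
\[
\ASN\le\ASN_W+\frac{K-1}{I_*}+\{5+2\log(K-1)\}\,g(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Summing the second inequality of Lemma \ref{lem:step} gives $I_*\E(N_\infty)\le K-1$. Also $N\le N_\infty$.

Let $M\ge0$ be the supremum of all partial sums of $Z$ on the inferior streams. It is independent of the better stream. The maximal inequality for likelihood ratios gives $\Pp(M>x)\le(K-1)e^{-x}$, so $\E(M)\le1+\log(K-1)$. The stopping condition holds once $S_\iota\ge b+M$. The strong Markov property gives $g(x+y)\le g(x)+(1+y)g(1)$ for $x,y\ge0$. Hence
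\begin{equation}\label{eq:finite}
\ASN\le\E(N_\infty)+\E\,g(b+M)<\infty .
\end{equation}
At stopping, the posterior error probability is at most $\alpha$, so Method $\mathcal L$ is in $\mathcal C(\alpha)$. Theorem \ref{th:lower} gives $\E(N_\infty)\ge\nu/I_1$, and letting $\alpha\to0$ completes (a).

For (b) we use the theorem of \citet{Feldman}: for $K=2$ and any fixed number of patients, always using a leader minimizes the expected number of inferior allocations. By monotone convergence the same holds for an unlimited number of patients.

For general $K$, take a never-stopping rule with $\E(N_\infty)<\infty$, and let $n_j$ be its total number of allocations to $j$. Then
\[
K\,\E(N_\infty)=\sum_{i<j}\{\E_i(n_j)+\E_j(n_i)\}.
\]
Streams other than $i,j$ have the same law under $H_i$ and $H_j$. The allocations within $\{i,j\}$ thus form a randomized two-treatment rule. For the leader rule they follow the leader of the pair, so the leader rule minimizes every summand \citep[compare][]{Rodman}.

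Now take any procedure in $\mathcal C(\alpha)$ and continue it forever after $\tau$ by following the leader. By Lemmas \ref{lem:step} and \ref{lem:final}, this adds at most $V(q_\alpha)/I_*=\alpha(K+b)/I_*$ inferior allocations in expectation. The expected total is at least that of the never-stopped leader rule, which is at least $\E(N)$ for Method $\mathcal L$. This proves (b).

For (c), note that $b=a+\log(K-1)$, so
\[
\E\,g(b+M)\le g(a)+\{2+2\log(K-1)\}\,g(1).
\]
If the one-sample SPRT exits at $-x\le-a$, its random walk needs a further mean time $g(a+x)\le(1+2x)g(1)$ to reach $a$. Here $x\le M'$, where $-M'$ is the overall minimum of the walk. Under $f_0$ we have $\Pp(M'>y)\le e^{-y}$, so $\E(M')\le1$. Thus $g(a)\le\ASN_W+3g(1)$, and \eqref{eq:finite} gives (c).
\end{proof}

The next result shows that the constants $\nu$ and $\chi$ cannot be increased in discrete time either.

\begin{theorem}[Simultaneous near-optimality]\label{th:weak}
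There is a constant $C_K$, depending only on $K$, with the following property. If $\alpha\le1/4$ and $\varepsilon:=m_3/I_*\le1$, then Method $\mathcal L$ satisfies
\[
\E(N)\le(1+C_K\varepsilon^{1/3})\frac{\nu}{I_1},\qquad
\ASN\le(1+C_K\varepsilon^{1/3})\frac{\chi}{\bar I}.
\]
\end{theorem}

\begin{proof}
Let $\Delta$ be the largest value of $|Z|$ observed up to time $\tau$. At all times up to $\tau$, the $K-1$ smallest coordinates of $S$ lie within $\Delta$ of each other. To see this, argue by induction. If the sampled leader remains a leader, those coordinates do not change. Otherwise all coordinates lie in $[s-\Delta,s]$, where $s$ was the second largest coordinate before the step.

Order $p=p(\tau)$ so that $p_1=1-x$ is largest. One observation changes each log-odds $\log\{p_j/(1-p_j)\}$ by at most $\Delta$. Therefore
\[
b\le\log\frac{(K-1)(1-x)}x\le b+\Delta,\qquad
\alpha e^{-\Delta}\le x\le\alpha,\qquad
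e^{-\Delta}\le\frac{(K-1)p_j}{x}\le e^{\Delta}\quad(j\ge2).
\]
In particular $p\ge e^{-2\Delta}q_\alpha$ coordinatewise, so $V(p)\ge(1-2\Delta)V(q_\alpha)$. Lemma \ref{lem:step}, summed up to $\tau$, gives
\begin{equation}\label{eq:wN}
I_*\E(N)\le\nu+2\alpha(K+b)\,\E(\Delta).
\end{equation}

Next write $J(p)=\sum_{j\ge2}w_j\log(p_1/p_j)$, with $w_j=(1-Kp_j)/(K-1)$. We have
\[
\sum_{j\ge2} w_j=1-\frac{Kx}{K-1},\qquad \sum_{j\ge2}|w_j|\le2,\qquad \left|\log\frac{p_1}{p_j}-b\right|\le2\Delta .
\]
Using $\alpha-x\le\alpha\Delta$ and $\alpha(K+b)\le K-1$, we get $J(p)\le\kappa+(K+4)\Delta$. Lemma \ref{lem:info}, \eqref{eq:Istar} and \eqref{eq:wN} then give
\begin{equation}\label{eq:wT}
I_*\ASN\le\E J(p)+\frac{K-2}{K-1}I_*\E(N)\le\chi+3K\,\E(\Delta).
\end{equation}

Put $y=I_*\ASN$, which is finite by \eqref{eq:finite}. Bounding a maximum by a sum gives $\E(\Delta^3)\le m_3\ASN=\varepsilon y$. Since $\chi\le b+K$, \eqref{eq:wT} yields $y\le b+K+3Ky^{1/3}$. Hence, with constants $C$ depending only on $K$,
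\[
y\le C(1+b),\qquad \E(\Delta)\le C\varepsilon^{1/3}(1+b)^{1/3}.
\]
For $\alpha\le1/4$, the quantity $\alpha(K+b)(1+b)^{1/3}$ is bounded, $\nu$ is bounded away from zero, and $\chi\ge b/2\ge\frac12\log3$. So the last terms of \eqref{eq:wN} and \eqref{eq:wT} are at most $C\varepsilon^{1/3}\nu$ and $C\varepsilon^{1/3}\chi$. Finally, $I_1\le\bar I\le(1+\varepsilon/6)I_*$ by \eqref{eq:Istar}.
\end{proof}

\begin{Remark}[A bound in terms of $N_1^*$]
If the variances in \eqref{eq:N1} are finite, the leader rule satisfies
\[
\E(N_\infty)\le(K-1)(1+2N_1^*).
\]
Indeed, let $\rho=\int\sqrt{f_0f_1}$. Since $v(x,y)\le2\sqrt{xy}$, we have $I_*\ge2(1-\rho)\ge1-\rho^2$. The Cauchy--Schwarz inequality gives the following bound, which is a case of an inequality of \citet{Nish}:
\begin{align*}
(I_0+I_1)\rho&=\int(Z+I_1)\sqrt{f_1}\,(\sqrt{f_0}-\rho\sqrt{f_1})-\int(Z-I_0)\sqrt{f_0}\,(\sqrt{f_1}-\rho\sqrt{f_0})\\
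&\le(\sigma_0+\sigma_1)\sqrt{1-\rho^2}.
\end{align*}
Thus $1/I_*\le1+\max_k\sigma_k^2/I_k^2\le1+2N_1^*$.

No procedure can improve the factor $2$ uniformly in $\alpha$. Take Bernoulli responses with success probabilities $r$ under $f_0$ and $r^2$ under $f_1$. As $r\to0$, $rN_1^*\to1/2$ and $I_1/r\to1$. The claim follows from Theorem \ref{th:lower} with $\alpha\to0$.
\end{Remark}

\subsection{Example}

Let $f_0,f_1$ be normal with unit variance and means differing by $\delta>0$. Then $I_0=I_1=\delta^2/2$, $N_1^*=4/\delta^2$, and
\begin{equation}\label{eq:normal}
I_*=2-(4-\delta^2)\Phi(-\delta/2)-2\delta\,\phi(\delta/2).
\end{equation}
As $\delta\to0$ we have $m_3=O(\delta^3)$, so $\varepsilon=O(\delta)$. Method $\mathcal L$ therefore attains both lower bounds $2\nu/\delta^2$ and $2\chi/\delta^2$ up to a factor that tends to one, uniformly in $\alpha\le1/4$.

\section{Comparison with Method $\mathcal M$}\label{sec:M}

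Let $K=2$. Method $\mathcal M$ starts with a random stream. It then inspects the stream with more observations, using a fair coin when the counts agree. It samples that stream if its sum of $Z$ is positive, and the other stream if the sum is negative. The next result shows that \eqref{eq:N1} is not asymptotically exact, even for normal responses.

\begin{proposition}[The constant for Method $\mathcal M$]
In the normal example, Method $\mathcal M$ satisfies
\[
\lim_{\delta\to0}\delta^2\,\E(N_\infty)=3+\frac4\pi=4.273\ldots
\]
The corresponding limit for the leader rule is $2$.
\end{proposition}

\begin{proof}
The last assertion follows from Theorem \ref{th:upper}(a) and \eqref{eq:Istar}.

Let $U_n,U_n'$ be the partial sums of $Z$ on the better and the inferior stream. Say that a stream \emph{heads level $n$} if it is the first to receive $n$ observations. If the head of level $n$ has a positive sum, it also heads level $n+1$. Otherwise the other stream is brought up to $n$ observations. That stream then heads level $n+1$ if its own sum is positive. If neither sum is positive, a coin decides.

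Let $G=\max\{n\ge0:U_n\le0\}$. Just before level $G+1$ is reached, the inferior stream has $G$ observations. Beyond level $G$, the better stream keeps the head once it has it. Hence
\[
N_\infty=\min\{n\ge G+\xi:U_n'\le0\},
\]
where $\xi\in\{0,1\}$ records the coin at level $G$.

Write $U_n=W(\delta^2n)+\delta^2n/2$ and $U_n'=W'(\delta^2n)-\delta^2n/2$, with independent Brownian motions $W,W'$. Let $G_0,G_0'$ be the last zeros of $W(t)+t/2$ and $W'(t)-t/2$. By time inversion, each is distributed as $4\zeta^2$ with $\zeta$ standard normal. Brownian motion crosses a level immediately after hitting it. By time inversion again, $W(t)+t/2$ takes negative values arbitrarily close to $G_0$. Also $W'(G_0)\ne G_0/2$ almost surely. It follows that, almost surely,
\[
\delta^2G\to G_0,\qquad \delta^2N_\infty\to T_0:=\inf\{t\ge G_0:W'(t)\le t/2\}.
\]
The means converge as well, since $\delta^2N_\infty\le G_0+G_0'+2\delta^2$.

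A Brownian motion with drift $-1/2$ needs mean time $2x$ to fall by $x$. With $\zeta'$ an independent standard normal variable,
\[
\E(T_0)=4+2\,\E\big(W'(G_0)-G_0/2\big)^+=4+4\,\E\big(|\zeta|\zeta'-\zeta^2\big)^+ .
\]
In polar coordinates the last expectation is
\[
\frac2\pi\int_{\pi/4}^{\pi/2}(\cos\theta\sin\theta-\cos^2\theta)\,d\theta=\frac1\pi-\frac14 .\qedhere
\]
\end{proof}

Table \ref{tab} treats the five normal configurations of \citet{KJB}. Its first two rows are quoted from their paper. The last two evaluate Theorem \ref{th:upper}(a) by means of \eqref{eq:normal}, rounded outwards. The upper bound holds whatever stopping rule is used.

\begin{table}[ht]
\centering
\caption{Expected number of inferior allocations for two normal treatments.}\label{tab}
\begin{tabular}{|l|ccccc|}
\hline
$\delta$ & 0.1 & 0.2 & 0.3 & 0.4 & 0.5\\ \hline
Method $\mathcal M$: approximation $N_1^*$ & 400 & 100 & 44.4 & 25 & 16\\
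Method $\mathcal M$: simulated at $\alpha=10^{-6}$ & 394.1 & 100.3 & 40.5 & 22.7 & 15.2\\ \hline
Leader rule: upper bound on $\E(N_\infty)$ & 205.5 & 52.9 & 24.2 & 14.0 & 9.3\\
Leader rule: lower bound on $\E(N_\infty)$ & 200 & 50 & 22.2 & 12.5 & 8\\ \hline
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:end}

For continuously observed normal responses with one better treatment among $K$, the two aims of the trial do not conflict. At every error level, the procedure that gives the fewest inferior allocations on average also has the smallest ASN. Both minima are explicit, and the same constants give lower bounds for general densities.

Exact attainment is proved only in the Brownian model, and simultaneous optimality cannot hold for every pair of densities. If $(K-1)I_0<I_1<\infty$, the least ASN is asymptotically $(K-1)\log(1/\alpha)/I_1$ \citep{CZ}. Lemmas \ref{lem:info} and \ref{lem:final} show that a bounded $\E(N)$ then forces the larger value $\ASN\ge\log(1/\alpha)/I_0-O(1)$. The exact optimum for a general prior, or for inferior treatments with unequal distributions, is not determined here.

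\end{document}
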